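\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Flip}{\mathrm{Flip}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The Sample Cost of Testing $r$-wise Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel tests for $d$ variables are usually calibrated under joint
independence, although interactions of order at most $r$ already vanish
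when every $r$ of the variables are independent. We show that this
weaker null hypothesis is polynomially more expensive to test. When
dependence is measured by the sum of squared kernel Lancaster
interactions of order at most $r$, the minimax separation is of order
$d^{\,r-\lfloor r/2\rfloor/2}/n+d^r/n^2$, for all sample sizes $n$ and
all $d$. For the sum of pairwise HSICs the first term is $d^{3/2}/n$,
against $d/n$ in the Gaussian model. A studentised split-martingale
statistic attains this rate on arbitrary sample spaces, with
finite-sample level, no permutations and a cost linear in $d$. We then
turn to the classical problem of testing $r$-wise uniformity of $d$ bits
in total variation, where the published lower bounds have the birthday
exponent $r/2$ to leading order. For even $r\ge6$ we prove that
$\Omega(d^{\,9r/14-1})$ samples are needed at distance $1/d$. The proof
hides a violation of the moment constraints in a sparse set of clusters
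that the tester cannot locate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X^1,\ldots,X^d$ be random variables with joint law $P$. Equip them
with kernels satisfying $k_j(x,x)\le1$, with feature maps $\phi_j$ and
mean embeddings $\mu_j:=\E\phi_j(X^j)$. The kernel Lancaster interaction
of a set $A\subseteq[d]$ \citep{sejdinovic2013,liu2023} and the
\emph{interaction energy} up to order $r$ are
\begin{equation}
\Lambda_A:=\E\bigotimes_{j\in A}\bigl(\phi_j(X^j)-\mu_j\bigr),
\qquad
\cE_r(P):=\sum_{2\le|A|\le r}\|\Lambda_A\|^2 .
\label{eq:energy}
\end{equation}
For $|A|=2$, $\|\Lambda_A\|^2$ is the Hilbert--Schmidt Independence
Criterion (HSIC) of the pair \citep{gretton2008}. The energy vanishes
under the hypothesis of $r$-wise independence,
\[
H_0^r:\quad\text{every $r$ of the variables $X^1,\ldots,X^d$ are independent.}
\]
This is the null that one must test in order to find the lowest order at
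which a system is dependent. Permuting the variables separately does not
calibrate it, because that also destroys the dependence of higher order
which $H_0^r$ allows.

\citet{laumann2026} replace permutations by a lower-triangular
martingale in a product of centred kernels, with the centring estimated
on half of the sample. They use the full product $A=[d]$, keep $d$
fixed, and observe that the signal fades as $d$ grows. However, the
martingale property of a product over $A$ needs independence only within
$A$. Their construction is therefore available under $H_0^r$, and it
raises the question of how many samples that hypothesis requires when
$d$ is large.

For binary variables and total variation distance $\delta$, the same
question was studied by \citet{alon2007}. The best published bounds that
we know for $r\ge3$ are their $\Omega(d^{(r-1)/2}/\delta)$ and the
$O(d^r/\delta^2)$ of \citet{odonnell2018}. The latter authors also show
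that $\widetilde O(d^{r/2}/\delta^2)$ samples suffice when the null is
the fully uniform law. This leaves open whether the weaker null costs
anything more.

We show that it does, for both measures of dependence. Specifically, we
\begin{enumerate}
\item Determine the \textbf{minimax separation} of $H_0^r$ in
interaction energy, up to constants and for all $n$ and $d$
(Theorem~\ref{thm:minimax}). It is attained by a split-martingale test
that costs $O(r\,d\,n^2)$ and assumes nothing about $P$.
\item Prove a \textbf{lower bound of order $d^{\,9r/14-1}$ in total
variation}, for even $r\ge6$ and $\delta=1/d$ (Theorem~\ref{thm:tv}).
It holds even when the law is promised to be $(r-1)$-wise uniform. For
even $r\ge22$ it is polynomially larger than the sample size that
suffices under the fully uniform null.
\end{enumerate}

The first result rests on a pointwise inequality for elementary
symmetric polynomials. It bounds a variance that involves $2r$ variables
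at a time by interactions of order at most $r$. The second needs a null
with hidden structure. We perturb a diffuse population and cancel its
moments with a second population supported on a combinatorial design.
Under the alternative, the perturbation exceeds what a few clusters of
the design are able to cancel. After moment matching, the only remaining
evidence lies in repeated observations from these clusters. Heavy atoms
mask that evidence as long as the tester cannot tell which clusters to
inspect.

\section{Related Work}
\label{sec:related}

Permutation-free kernel tests have been built from cross-statistics
\citep{shekhar2023,liu2025} and from martingales
\citep{chatterjee2025,laumann2026}. We take the half-sample centring
from \citet{laumann2026}. Sums of pairwise or low-order dependence
measures over many variables are studied by \citet{yao2018},
\citet{leung2018} and \citet{bucher2024}, whose limit theorems assume
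more than $H_0^r$. For Gaussian data, where pairwise and joint
independence coincide, the minimax rate for testing an identity
covariance in squared Frobenius norm is $d/n$ \citep{cai2013}.

Our lower bounds combine several known devices. Random sign
perturbations are used as in \citet{paninski2008}. Masking collisions by
heavy atoms comes from lower bounds for closeness and independence
testing \citep{valiant2011,diakonikolas2016}. Priors with equal moments
and different $\ell_1$ norms come from the estimation of non-smooth
functionals \citep{lepski1999,cai2011}. Distance from $r$-wise
uniformity is certified by a polynomial, as in the duality arguments of
\citet{odonnell2018}. What is new is the construction that makes these
devices compatible with exact moment constraints, and the two-stage
comparison in Appendix~\ref{app:indist}.

\section{Background}
\label{sec:background}

Fix $r\ge2$ and put $\rho:=\lfloor r/2\rfloor$. The constants $C$, and
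those implicit in $\lesssim$ and $\asymp$, depend only on $r$ and, in
Theorem~\ref{thm:minimax}, on the level. Let $U$ be the uniform law on
$\{\pm1\}^d$, with inner product $\langle\cdot,\cdot\rangle_U$ and norm
$\|\cdot\|_U$. Write $x^A:=\prod_{j\in A}x_j$, and $\circ$ for the
entrywise product. A law is \emph{$r$-wise uniform} if $\E x^A=0$
whenever $1\le|A|\le r$. We use four published facts.
\begin{itemize}
\item[(F1)] There is a family $\cC$ of $L\asymp d^\rho$ vectors in
$\{\pm1\}^d$, counted with multiplicity, whose uniform law is $r$-wise
uniform \citep{alon1986}.
\item[(F2)] Every law on $\{\pm1\}^d$ is within total variation
$e^r\bigl(\sum_{1\le|A|\le r}(\E x^A)^2\bigr)^{1/2}$ of an $r$-wise
uniform law \citep[Theorem 1.1]{odonnell2018}.
\item[(F3)] A polynomial $g$ of degree at most $r$ satisfies
$U(|g|>t\|g\|_U)\le C\exp(-t^{2/r}/C)$
\citep[Theorem 9.23]{odonnell2014}.
\item[(F4)] A convex $\ell$-Lipschitz function of independent fair signs
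exceeds its median by more than $t$ with probability at most
$4\exp(-t^2/(C\ell^2))$ \citep{talagrand1995}.
\end{itemize}

In the lower bounds we may assume $d=rd_0$, since leftover coordinates
can be filled with independent fair signs. We split
$x=(x^{(1)},\ldots,x^{(r)})$ into blocks of length $d_0$. A set $A$ is a
\emph{transversal} if it has one element in each block, so there are
$D:=d_0^r$ transversals. For $\sigma=\pm1$, let $\Flip(x,\sigma)$ be the
law of $(s_1x^{(1)},\ldots,s_rx^{(r)})$, where the signs $s_b$ are
uniform subject to $\prod_bs_b=\sigma$. For $|A|\le r$, the monomial
indexed by $A$ has mean
\begin{equation}
\begin{cases}
x^A&\text{if $A$ meets every block in an even number of elements,}\\
\sigma x^A&\text{if $A$ is a transversal,}\\
0&\text{otherwise}
\end{cases}
\label{eq:flip}
\end{equation}
under $\Flip(x,\sigma)$. In the first case $A$ meets at most $\rho$
blocks.

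\section{The martingale interaction test}
\label{sec:test}

\subsection{Definition of the statistic}

Let $Z_1,\ldots,Z_n$ be i.i.d.\ from $P$, with $n\ge4$. Put
$m:=\lfloor n/2\rfloor$, and let $\hat\mu_j$ be the empirical mean
embedding of $X^j$ on $\cS_1:=\{Z_1,\ldots,Z_m\}$. For points
$z=(x^j)_j$ and $z'=(y^j)_j$, define
\[
a_j(z,z'):=\langle\phi_j(x^j)-\hat\mu_j,\ \phi_j(y^j)-\hat\mu_j\rangle,
\qquad
h_s:=\sum_{|A|=s}\prod_{j\in A}a_j .
\]
Let $T_s$ and $\widehat V_s$ be the averages of $h_s(Z_i,Z_l)$ and
$h_s(Z_i,Z_l)^2$ over $m<l<i\le n$. The studentised statistic of order
$s$ is
\begin{equation}
\eta_s:=\frac{T_s}{\widehat V_s^{1/2}/n+d^s/n^2},\qquad 2\le s\le r.
\label{eq:eta}
\end{equation}
With population centring, the row sums in $T_s$ would be martingale
differences under $H_0^r$. In contrast to \citet{laumann2026}, we weight
all pairs equally and put a floor under the denominator. The floor
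absorbs the centring error and any variance that comes from events too
rare to be seen.

For independent copies $Z,Z'$ write
$\widetilde E_s:=\E[h_s(Z,Z')\mid\cS_1]\ge0$ and
$V_s:=\E[h_s(Z,Z')^2\mid\cS_1]$.

\begin{lemma}[Second moment from low-order interactions]
\label{lem:variance}
For every $P$ and $2\le s\le r$, with $t:=2\lfloor s/2\rfloor$,
\[
V_s\;\lesssim\;d^{\,2s-t}\bigl(d^{t/2}+\widetilde E_t\bigr).
\]
\end{lemma}
\begin{proof}
Let $S:=\sum_ja_j$. Since $|a_j|\le4$, we have $|S|\le4d$ and
$|\sum_ja_j^i|\le4^id^{i/2}$ for $i\ge2$. Newton's identities therefore
give $|s!\,h_s-S^s|\lesssim\sum_{i=2}^s|S|^{s-i}d^{i/2}$. It follows
that
\[
h_s^2\lesssim(|S|+\sqrt d)^{2s}\lesssim d^{\,2s-t}(S^t+d^{t/2}).
\]
The same identities at the even order $t$, with Young's inequality, give
$S^t\le2\,t!\,h_t+Cd^{t/2}$. Take expectations.
\end{proof}

\subsection{Level and minimax separation}

Define
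\[
\omega_s:=\frac{d^{\,s-\lfloor s/2\rfloor/2}}{n}+\frac{d^s}{n^2}.
\]

\begin{theorem}[Minimax separation in interaction energy]
\label{thm:minimax}
For $r\ge2$ and $\alpha\in(0,1/4)$ there are constants $K,C$ such that
the following hold for all $d\ge r$ and $n\ge4$.
\begin{enumerate}
\item[(a)] For all sample spaces and kernels with $k_j(x,x)\le1$, the
test that rejects when $\max_{2\le s\le r}\eta_s>K$ has level $\alpha$
under $H_0^r$. Its power is at least $1-\alpha$ whenever
$\cE_r(P)\ge C\omega_r$.
\item[(b)] For binary variables with $k_j(x,y)=\one\{x=y\}$, every test
of level $\alpha$ under $H_0^r$ has power at most $1/2$ at some $P$ with
$\cE_r(P)\ge\omega_r/C$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
\emph{(i) Upper bound.} The denominator of $\eta_s$ estimates the noise
of $T_s$ up to a constant. At the order that maximises
$\widetilde E_s/\omega_s$, Lemma~\ref{lem:variance} shows that this
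noise grows only like the square root of the signal.
\emph{(ii) Lower bound.} Draw $c$ from $\cC$ and output
$\Flip(c,\sigma)$. Biases of $\sigma$ that vary with $c$ are hard to
detect, but carry a large energy because $\cC$ is small. The full proof
is in Appendix~\ref{app:minimax}.
\end{proof}

\subsection{Algorithm and complexity}

\begin{algorithm}[t]
\caption{Permutation-free test of $r$-wise independence}
\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE Sample $Z_1,\ldots,Z_n$, kernels $k_1,\ldots,k_d$, order $r$, threshold $K$.
\STATE On all pairs from the second half, set $h_0\leftarrow1$ and $h_1,\ldots,h_r\leftarrow0$.
\FOR{$j=1,\ldots,d$}
\STATE Compute the Gram matrix $a_j$, centred with the first half.
\STATE For $s=r,\ldots,1$, set $h_s\leftarrow h_s+a_j\circ h_{s-1}$.
\ENDFOR
\STATE Compute $\eta_2,\ldots,\eta_r$ from \eqref{eq:eta}, and reject if one of them exceeds $K$.
\end{algorithmic}
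\end{algorithm}

Algorithm~\ref{alg:test} does not enumerate subsets. It uses $O(d\,n^2)$
kernel evaluations and $O(r\,d\,n^2)$ arithmetic operations.

\section{The lower bound in total variation}
\label{sec:tv}

Let $n_r(d,\delta)$ be the least sample size at which some test accepts
every $r$-wise uniform law on $\{\pm1\}^d$, and rejects every law at
total variation at least $\delta$ from all of them, each with
probability at least $2/3$.

\subsection{Definition of the hard instances}
\label{sec:instances}

Let $r=2\rho\ge6$ and let $d$ be large. Note that $D\asymp L^2$. Put
\[
q:=\lfloor d^{3/7}\rfloor,\qquad M:=q^r,\qquad N:=LM,\qquad
\kappa:=\frac{M}{dL},\qquad\pi:=\frac d{\sqrt M},\qquad B:=d^{1/4}.
\]
Then $M\le L$ and $\sqrt M\gtrsim d^{9/7}$. A quantity is
\emph{negligible}, written $\negl$, if it decays faster than every power
of $d$.

The \emph{sites} are the $N$ pairs $z=(c,a)\in\cZ:=\cC\times[q]^r$. The
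$M$ sites with a given $c$ form a \emph{cluster}. Fixing in addition any
$\rho$ coordinates of $a$ gives a \emph{cell} of $\sqrt M$ sites. Given
$G\in\{\pm1\}^{q\times d_0}$ with rows $G_1,\ldots,G_q$, let $x_z$ be
the point with blocks $c^{(b)}\circ G_{a_b}$. Define
\[
y^b(x;c):=\frac{G\,(c^{(b)}\circ x^{(b)})}{d_0}\in\R^q,\qquad
t_z(x):=\prod_{b=1}^ry^b_{a_b}(x;c),\qquad
R_c(x):=\sum_{b=1}^r\|y^b(x;c)\|^r .
\]
Both $t_z$ and $R_c$ have degree at most $r$. Moreover
$t_z(x)=D^{-1}\sum_Ax_z^Ax^A$, the sum being over transversals, so
$\langle t_z,t_{z'}\rangle_U=t_{z'}(x_z)/D$. Call $c$ \emph{near} $x$ if
$\max_b\|y^b(x;c)\|>4\sqrt{q/d_0}$, and \emph{far} otherwise. Far
clusters satisfy $R_c(x)\lesssim\sqrt M/L$.

\begin{lemma}[Geometry of the clusters]
\label{lem:geometry}
There is a matrix $G$ with $\|G\|_{\mathrm{op}}\lesssim\sqrt d$ such
that, for every $x\in\{\pm1\}^d$,
\[
\sum_{c\text{ near }x}R_c(x)\lesssim1
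\qquad\text{and}\qquad\sum_{z\in\cZ}t_z(x)^2\lesssim1 .
\]
Under $U$, the probability that some cluster is near $x$ is negligible.
\end{lemma}
\begin{proof}
Draw $G$ uniformly. For fixed $x$ and $b$, consider the convex function
\[
F(G):=\Bigl(\sum_c\bigl(\|y^b(x;c)\|-2\sqrt{q/d_0}\bigr)_+^r\Bigr)^{1/r}.
\]
For any matrix $E$, the expression $\|E(c^{(b)}\circ x^{(b)})\|^r$ has
degree at most $r$ in $c$. By (F1) and Khintchine's inequality, its
average over $\cC$ is at most $C\|E\|_F^r$. Hence $F$ has Lipschitz
constant at most $CL^{1/r}/d_0\lesssim d^{-1/2}$. Each summand is
non-zero with probability at most $Ce^{-q/C}$, so $F$ has median zero.
By (F4) and a union bound over the $r2^d$ pairs $(x,b)$, all these
functions are $O(1)$ with probability tending to one. The standard bound
$\|G\|_{\mathrm{op}}\lesssim\sqrt d$ also holds with probability tending
to one. Fix such a $G$.

If $c$ is near $x$, then $R_c(x)$ is at most $r2^r$ times its summand in
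$F^r$ for some $b$. This proves the first inequality. The second follows
from $\sum_zt_z^2\le\sum_cR_c^2\lesssim1+M/L$. For the last claim, apply
(F4) to $x\mapsto\|y^b(x;c)\|$, which has second moment $q/d_0$ and
Lipschitz constant $O(d^{-1/2})$.
\end{proof}

\begin{lemma}[Matched priors]
\label{lem:priors}
There are laws $\nu_0,\nu_1$ of a triple $(w,u,u')\in[0,18\sqrt d\,]^3$
with the following properties.
\begin{enumerate}
\item[(a)] The law of $w$ is the same under both, $\E w=45$,
$\E u^2\lesssim B^2$, and $u'\le18w$.
\item[(b)] Under $\nu_0$ we have $u'=u$, and under $\nu_1$ we have
$\E u\gtrsim B$.
\item[(c)] If $\varepsilon$ is an independent fair sign, the moments
$\E[w^i(\varepsilon u)^j(\varepsilon u')^k]$ agree whenever $i+j+k\le8$
and $k\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell_1,\ldots,\ell_9$ be the Lagrange polynomials for the nodes
$1,\ldots,9$, and put
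\[
\vartheta_{ij}:=\tfrac14-\theta\,\ell_i(0)\,\ell_j(1/B).
\]
Take $\theta=0$ for $\nu_0$. For $\nu_1$, take an absolute constant
$\theta\in(0,1/2)$ so small that every $\vartheta_{ij}$ lies in
$[1/8,3/8]$.

Let $w=iB^2$ with probability $B^{-2}$ for each $i\le9$, and $w=0$
otherwise. Given $w=iB^2$, let $u=jB^2$ and $u'=u/(4\vartheta_{ij})$
with probability $\vartheta_{ij}/j^2$, for each $j\le9$. On a part of
$\{w=0\}$ of probability $\theta$, let $u=B$ and $u'=0$. In all other
cases let $u=u'=0$. Properties (a) and (b) are immediate. If $\varphi$
is a polynomial of degree at most $8$ in each variable, interpolation
gives
\[
\E\bigl[u^2\varphi(w/B^2,u/B^2)\bigr]
=\E\bigl[uu'\varphi(w/B^2,u/B^2)\bigr]
=\frac{B^2}4\sum_{i,j}\varphi(i,j)
\]
for both values of $\theta$. This covers the moments in (c) with $j+k$
even and positive. Those with $j+k$ odd vanish, and those with $j=k=0$
agree by (a).
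\end{proof}

A \emph{configuration} consists of the following independent variables.
Each cluster has an indicator $\zeta_c\sim\mathrm{Ber}(\kappa)$, and is
\emph{active} if $\zeta_c=1$. Each site has an indicator
$\xi_z\sim\mathrm{Ber}(\pi)$ that marks a heavy atom, a fair sign
$\varepsilon_z$, and a triple $(w_z,u_z,u_z')$. Under \emph{prior $0$}
the triples have law $\nu_0$, and under \emph{prior $1$} they have law
$\nu_1$.

Let $\Pi$ be the orthogonal projection of $\ell^2(\cZ)$ onto the span of
the cell indicators. With $\beta:=3^{-r}/200$ and $\gamma:=\beta/36$,
set
\begin{gather*}
v_z:=w_z+\xi_z/\pi,\qquad W:=1+\beta(v-\Pi v),\\
\alpha_z:=\zeta_c\varepsilon_zu_z,\qquad
\alpha_z':=\zeta_c\varepsilon_zu_z',\qquad
g:=\frac{\gamma D}{N}\sum_z\alpha_zt_z .
\end{gather*}
Every cell average of $W$ equals one. Let $\mathsf E_I$ average over the
coordinates of $a$ outside $I$. The Hoeffding decomposition gives
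$\Pi=\sum_{|J|\le\rho}\sum_{I\subseteq J}(-1)^{|J\setminus I|}\mathsf E_I$.
Thus $\|\Pi v\|_\infty$ is at most $3^r$ times the largest cell average
of $v$. By symmetry and a rank count, $\Pi_{zz}\le2^r/\sqrt M$.

A configuration is \emph{regular} if all cell averages of $v$ are at
most $100$ and $\|g\|_U\le d^{-1/8}$. In that case
\begin{equation}
\tfrac12+\beta v_z\le W_z\le\tfrac32+\beta v_z,
\qquad\gamma|\alpha'_z|\le W_z/2 .
\label{eq:W}
\end{equation}
For irregular configurations we reset $W=1$ and $\alpha=\alpha'=g=0$.
Define a law $f$ on the disjoint union of $\{\pm1\}^d$ and
$\cZ\times\{\pm1\}$ by
\begin{equation}
f(x):=\tfrac12\bigl(1+g(x)\one\{|g(x)|\le\tfrac12\}\bigr)U(x),
\qquad
f(z,\sigma):=\frac{W_z-\gamma\sigma\alpha'_z}{4N}.
\label{eq:f}
\end{equation}
It has total mass one because $g$ is odd in each block. The instance
$P_f$ draws from $f$, and outputs $x$ itself in the first case and a
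draw from $\Flip(x_z,\sigma)$ in the second.

\subsection{Sample complexity}

\begin{theorem}[Lower bound in total variation]
\label{thm:tv}
For every $r\ge6$ and all sufficiently large $d$,
\[
n_r(d,1/d)\;\gtrsim\;d^{\,9\lfloor r/2\rfloor/7-1}.
\]
For even $r$, the bound holds under the promise that the law is
$(r-1)$-wise uniform.
\end{theorem}
\begin{proof}[Proof sketch]
We ignore powers of $d$ whose exponent does not grow with $r$.
\emph{(i) The null.} Under prior $0$ we have $\alpha=\alpha'$, and the
moments of the two parts of \eqref{eq:f} cancel.
\emph{(ii) Moment matching.} If the signs at repeated sites are replaced
by fair coins, Lemma~\ref{lem:priors} makes the two priors
indistinguishable.
\emph{(iii) Hiding.} The tester cannot identify an active cluster while
$n\ll M^{3/2}$. In that range, the replacement of signs goes unnoticed
if $n^2\ll L^3/\sqrt M$. The two limits meet at $M=L^{6/7}$ and
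$n=L^{9/7}$.
\emph{(iv) The alternative.} Under prior $1$, $g$ is larger on the
active clusters than any nearby $r$-wise uniform law can offset. The
full proof is in Appendices~\ref{app:indist} and~\ref{app:far}.
\end{proof}

\begin{remark}[Arbitrary marginals]
The alternatives are also at distance $\gtrsim d^{-2}$ from every
$r$-wise independent law $Q$, whatever its marginals. Indeed, they are
pairwise uniform, so a unit linear form has variance at most one under
both laws. If the distance is $\delta\le1/2$, a coupling and
Cauchy--Schwarz give $\|\E_Qx\|\lesssim\sqrt\delta$. By (F2), $Q$ is
then within $O(\sqrt\delta)$ of an $r$-wise uniform law.
\end{remark}

\begin{remark}[An upper bound from the martingale test]
\label{rem:upper}
Theorem~\ref{thm:minimax} gives
$n_r(d,\delta)\lesssim d^{\,r-\rho/2}/\delta^2$. The sample mean detects
$\|\E x\|\ge\delta/C$ with $O(d/\delta^2)$ observations. Otherwise,
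expanding around the means gives
$\sum_{1\le|A|\le r}(\E x^A)^2\lesssim\cE_r+\|\E x\|^2$, and (F2) yields
$\cE_r\gtrsim\delta^2$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Dependence of order above $r$ is invisible to the interactions being
tested, yet it changes the exponent of the sample size. In interaction
energy we have determined that exponent, and a martingale statistic
attains it. Its threshold comes from Chebyshev's inequality and will be
conservative in practice.

In total variation the answer remains incomplete. At distance $1/d$,
Theorem~\ref{thm:tv} and Remark~\ref{rem:upper} place the exponent
between $9r/14-O(1)$ and $3r/4+O(1)$. We do not claim that $9/14$ is
sharp, and we have not proved it for a distance that stays fixed as $d$
grows.

\appendix

\section{Proof of the minimax separation}
\label{app:minimax}

Steps 1 and 2 use at most $4r$ events, each obtained from Markov's or
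Chebyshev's inequality. We choose the constants so that each fails with
probability at most $\alpha/(4r)$, and work on their intersection.

\paragraph{Step 1: Empirical centring.}
Let $e_j:=\mu_j-\hat\mu_j$, and define $\widetilde\Lambda_A$ as in
\eqref{eq:energy} with $\hat\mu_j$, held fixed, in place of $\mu_j$.
Then $\widetilde E_s=\sum_{|A|=s}\|\widetilde\Lambda_A\|^2$ and
$\widetilde E_0=1$. Since $\E\|e_j\|^2\le1/m$, we may assume that
$\widetilde E_1=\sum_j\|e_j\|^2\lesssim d/n$. Under $H_0^r$ we have
$\widetilde\Lambda_A=\bigotimes_{j\in A}e_j$ for $|A|\le r$, so
\begin{equation}
\widetilde E_s\le\widetilde E_1^{\,s}\lesssim d^s/n^2,\qquad2\le s\le r.
\label{eq:nullbias}
\end{equation}

For general $P$, put $\lambda:=\max_{2\le s\le r}\widetilde E_s/\omega_s$.
Expanding $\phi_j-\mu_j=(\phi_j-\hat\mu_j)-e_j$ gives
\[
\sum_{|A|=s}\|\Lambda_A\|^2\le2^s\sum_{t=0}^s\widetilde E_t\,\widetilde E_1^{\,s-t}.
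\]
The terms $t=0,1$ are $O(d^s/n^2)$. The terms $2\le t<s$ are
$O(\lambda d^s/n^2)$, because $\omega_t\le2d^t/n$. The last term is at
most $\lambda\omega_s$. As $\omega_s$ increases with $s$,
\begin{equation}
\cE_r(P)\lesssim(1+\lambda)\,\omega_r .
\label{eq:transfer}
\end{equation}

\paragraph{Step 2: Studentisation.}
Condition on $\cS_1$. Consider a bounded positive-definite kernel $h$
whose feature has mean $\mu$ and second-moment operator $\Sigma$. Then
$\E h=\|\mu\|^2$ and $\E h^2=\|\Sigma\|_{\mathrm{HS}}^2$, so
\[
\E\bigl(\E[h(Z,Z')\mid Z]\bigr)^2=\langle\mu,\Sigma\mu\rangle
\le\E h\,(\E h^2)^{1/2}.
\]
By Hoeffding's formula, the $U$-statistic of $h$ on the second half has
variance at most $C\bigl(\E h\,(\E h^2)^{1/2}/n+\E h^2/n^2\bigr)$.

Put $\tau_s:=V_s^{1/2}/n+d^s/n^2$. Taking $h=h_s$, we may assume that
\begin{equation}
|T_s-\widetilde E_s|\lesssim(\widetilde E_s\tau_s)^{1/2}+\tau_s .
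\label{eq:conc}
\end{equation}
The kernel $h_s^2$ is also positive definite, and $|h_s|\le(4d)^s$.
Hence
\[
\Var\widehat V_s\lesssim V_s^{3/2}d^s/n+V_sd^{2s}/n^2 .
\]
If $V_s^{1/2}\ge Cd^s/n$ for a large $C$, we may therefore assume
$\widehat V_s\ge V_s/2$. If not, then $\tau_s\lesssim d^s/n^2$. Markov's
inequality gives $\widehat V_s\lesssim V_s$. In either case the
denominator of $\eta_s$ is of order $\tau_s$.

\paragraph{Step 3: Level and power.}
Under $H_0^r$, \eqref{eq:nullbias} and \eqref{eq:conc} bound every
$\eta_s$ by a constant, which we take as $K$.

If $\cE_r(P)\ge C\omega_r$ with $C$ large, then $\lambda$ is large by
\eqref{eq:transfer}. Let $s$ attain the maximum defining $\lambda$, and
let $t=2\lfloor s/2\rfloor$. Since $d^{s-t}\omega_t=\omega_s$,
Lemma~\ref{lem:variance} gives
\[
\frac{V_s}{n^2}\lesssim\frac{d^{\,2s-t/2}}{n^2}
+\lambda\,\omega_s\frac{d^s}{n^2}\le(1+\lambda)\,\omega_s^2 .
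\]
Thus $\widetilde E_s/\tau_s\gtrsim\lambda/\sqrt{1+\lambda}$, and
\eqref{eq:conc} yields $\eta_s>K$ once $C$ is large enough. This proves
(a).

\paragraph{Step 4: Lower bound.}
For binary variables with uniform marginals,
$\|\Lambda_A\|^2=2^{-|A|}(\E x^A)^2$. It suffices to find a mixture of
alternatives whose $n$-sample law is within total variation $1/4$ of
that of a null law.

Suppose first that $n\le\sqrt L$, so that $\omega_r\asymp d^r/n^2$. Mix
$U$ with weight $1/(4n)$ on $\Flip(x,1)$, for any fixed $x$. By
\eqref{eq:flip}, the marginals are uniform and the energy is
$\gtrsim D/n^2$. The $n$-sample law is within $1/4$ of $U^{\otimes n}$.

Suppose now that $n>\sqrt L$, so that $\omega_r\asymp d^r/(n\sqrt L)$.
Draw $c$ uniformly from $\cC$, draw $\sigma$ with mean
$\theta\varepsilon_c$, and output $\Flip(c,\sigma)$. For $\theta=0$ this
law is $r$-wise uniform. Take $\theta^2=\theta_0\sqrt L/n$ with
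$\theta_0$ a small constant. The marginals are uniform, and the energy
is
\[
2^{-r}\theta^2\Bigl\|L^{-1}\sum_c\varepsilon_c\bigotimes_bc^{(b)}\Bigr\|^2 .
\]
For independent fair signs $\varepsilon_c$, the squared norm has mean
$D/L$ and second moment at most $3(D/L)^2$. By the Paley--Zygmund
inequality it is at least $D/(2L)$ with probability at least $1/12$.
Condition the signs on this event, so that the energy is
$\gtrsim\omega_r$. Even if $(c,\sigma)$ is revealed, the $\chi^2$
divergence of the mixture from the null is at most
\[
144\,\E\bigl[\exp\bigl(n\theta^2|\langle\varepsilon,\varepsilon'\rangle|/L\bigr)-1\bigr],
\]
where $\varepsilon,\varepsilon'$ are independent and unconditioned.
Since $\langle\varepsilon,\varepsilon'\rangle/\sqrt L$ is sub-Gaussian,
this tends to zero with $\theta_0$, uniformly in $L$. This proves (b).
\qed

\section{Proof that the two priors are indistinguishable}
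\label{app:indist}

We use the notation of Section~\ref{sec:instances} and assume
\begin{equation}
n\le\frac{M^{3/2}}{C_0\,d}\asymp d^{\,9r/14-1}
\label{eq:n}
\end{equation}
for a large constant $C_0$. Let $\mathbb F_i$ be the law of $n$ draws
from $f$ when the configuration follows prior $i$. These draws determine
a sample from $P_f$ through a fixed random map. We show that
$\|\mathbb F_0-\mathbb F_1\|_1\to0$.

\paragraph{Step 1: Regularity.}
Allow each site to use either $\nu_0$ or $\nu_1$. The variables $v_z$
have mean $46$ and are at most $9\sqrt d+\sqrt M/d$. By Bernstein's
inequality, outside an event of negligible probability:
\begin{itemize}
\item all cell averages of $v$ are at most $50$;
\item at most $2M/d$ clusters are active;
\item the sum of $u_z^2$ over each cluster is $O(MB^2)$.
\end{itemize}
Since $\|Dt_z/N\|_U\asymp1/M$, the polynomial $g$ is then a Rademacher
sum in $L^2(U)$ with total variance $O(B^2/d)=O(d^{-1/2})$. By (F4),
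$\|g\|_U\le\frac12d^{-1/8}$ outside a further negligible event.

Within one cluster, the functions $\sqrt D\,t_z$ have Gram matrix
\begin{equation}
(GG^\top/d_0)^{\otimes r},\qquad\text{of operator norm }O(1).
\label{eq:gram}
\end{equation}
Changing all the $\alpha_z$ in one cluster therefore moves $g$ by
$O(\sqrt{d/M})=o(d^{-1/8})$. Changing one $v_z$ moves each cell average
by $o(1)$.

Below we fix all variables except a few whose effect is of these two
kinds. We call the fixed values \emph{safe} if every completion is
regular. We have just shown that they are safe with probability
$1-\negl$.

\paragraph{Step 2: Affine structure.}
For regular configurations, (F3) shows that dropping the truncation in
\eqref{eq:f} changes $f$ negligibly in $L^1$. The same then holds for
$f^{\otimes n}$, since $n$ is polynomial in $d$. Without truncation, $f$
is affine in $(v_z,\alpha_z,\alpha'_z)$. The coefficients are the signed
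measures
\[
e_z^1(z',\sigma)=\frac{\beta(I-\Pi)_{z'z}}{4N},\qquad
e_z^2(x)=\frac{\gamma D}{2N}\,t_z(x)U(x),\qquad
e_z^3(z',\sigma)=-\frac{\gamma\sigma\one\{z'=z\}}{4N},
\]
each of total mass zero.

Let $\bar f$ be the law \eqref{eq:f} of any regular configuration, and
write $\langle e,e'\rangle_{\bar f}:=\sum ee'/\bar f$. By \eqref{eq:W},
$\bar f(x)\ge U(x)/4$ and $\bar f(z,\sigma)\ge W_z/(8N)$. Since
$N\ge M^2$,
\begin{equation}
\|e_z^k\|_{\bar f}^2\lesssim M^{-2},\qquad k=1,2,3.
\label{eq:norms}
\end{equation}

\paragraph{Step 3: The priors agree once repeated signs are removed.}
Let $\cK$ be the Markov kernel that replaces $\sigma$ by an independent
fair sign in every draw whose site occurs more than once in the sample.
We pass from prior $0$ to prior $1$ one site at a time. The swap at
$z=(c,a)$ has no effect unless $\zeta_c=1$, because the law of $w_z$ is
unchanged.

Suppose that $\zeta_c=1$. Fix safe values of all variables other than
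$(\varepsilon_z,w_z,u_z,u'_z)$, and let $\bar f$ correspond to
$w_z=u_z=u'_z=0$. Put $\Delta:=w_ze_z^1+\alpha_ze_z^2+\alpha'_ze_z^3$.
Up to a negligible error,
\[
f^{\otimes n}=(\bar f+\Delta)^{\otimes n}=\sum_{j=0}^nS_j,
\]
where $S_j$ collects the products with exactly $j$ factors $\Delta$.
These products are orthogonal with respect to $\bar f^{\otimes n}$. By
\eqref{eq:norms} and \eqref{eq:n},
\[
\|S_j\|_1\le\binom nj^{1/2}\|\Delta\|_{\bar f}^j
\le\Bigl(\frac{Cnd}{M^2}\Bigr)^{j/2}\le(CM^{-1/2})^{j/2}.
\]
The terms $j\ge9$ therefore contribute $O(M^{-9/4})$.

For $j\le8$, $S_j$ is a polynomial of degree $j$ in
$(w_z,\alpha_z,\alpha'_z)$. A product with two or more factors $e_z^3$
is supported on samples in which $z$ is repeated, and it is odd in the
sign of one such draw. Hence $\cK$ annihilates it. All remaining
monomials have equal expectations under $\nu_0$ and $\nu_1$, by
Lemma~\ref{lem:priors}(c). Summing over the sites, and using
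$\kappa N=M^2/d$,
\begin{equation}
\|\cK\mathbb F_0-\cK\mathbb F_1\|_1\lesssim\kappa NM^{-9/4}+\negl\to0 .
\label{eq:lindeberg}
\end{equation}

\paragraph{Step 4: Active clusters and heavy atoms are hidden.}
Fix either prior and a site $z=(c,a)$. Let $Y$ consist of $n-2$ draws,
and let $\E_*$ denote expectation given $\zeta_c=0$ and $\xi_z=1$. We
claim that, for every function $0\le\chi\le2$ and $j\in\{0,1\}$,
\begin{equation}
\E[\chi(Y)\mid\zeta_c=1,\ \xi_z=j]\lesssim(\E_*\chi^2)^{1/2}+\negl .
\label{eq:hidden}
\end{equation}

Fix safe values of everything except $\zeta_c$, $\xi_z$ and the vector
$\varepsilon$ of signs in cluster $c$. Let $\bar f$ correspond to
$\zeta_c=0$ and $\xi_z=1$; it does not depend on $\varepsilon$. When
$\zeta_c=1$ and $\xi_z=j$, the law $f$ is negligibly far from
$\bar f+\Delta_\varepsilon$, where
\[
\Delta_\varepsilon:=e+\sum_{z'\text{ in cluster }c}\varepsilon_{z'}e_{z'},
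\qquad e:=-\frac{1-j}{\pi}\,e_z^1,\qquad
e_{z'}:=u_{z'}e_{z'}^2+u'_{z'}e_{z'}^3 .
\]
The measure $e$ is supported on cluster $c$, where both it and $\bar f$
are even in $\sigma$. It is therefore orthogonal to each $e_{z'}$. Under
$\bar f$ we have $W_z\ge\beta/\pi$. Treating the site $z$ separately
from the others gives
\[
\|e\|_{\bar f}^2\lesssim\frac1{\pi N}+\frac{\Pi_{zz}}{\pi^2N}
\lesssim\frac1{\pi N}=\frac1{dL\sqrt M}\le\frac1n .
\]
By \eqref{eq:gram}, the $M\times M$ Gram matrix $\Gamma$ of the $e_{z'}$
has operator norm $O(d/M^2)$. Thus $n\|\Gamma\|_F\le1/2$ if $C_0$ is
large.

Let $\varepsilon'$ be an independent copy of $\varepsilon$. The density
of $\E_\varepsilon(\bar f+\Delta_\varepsilon)^{\otimes(n-2)}$ with
respect to $\bar f^{\otimes(n-2)}$ has second moment
\[
\E\bigl(1+\|e\|_{\bar f}^2+\varepsilon^\top\Gamma\varepsilon'\bigr)^{n-2}
\lesssim\E\exp\bigl(n|\varepsilon^\top\Gamma\varepsilon'|\bigr)
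\le2\det(I-n^2\Gamma^2)^{-1/2}\lesssim1 .
\]
The middle inequality bounds the moment generating functions of the
signs by Gaussian ones. Apply Cauchy--Schwarz, and average over the
fixed values with Jensen's inequality, to obtain \eqref{eq:hidden}.

\paragraph{Step 5: Removing the repeated signs goes unnoticed.}
Let $\mathbb F$ be either $\mathbb F_0$ or $\mathbb F_1$. When draw $i$
has the form $(z_i,\sigma_i)$, let $b_i$ be the conditional mean of
$\sigma_i$ given $z_i$ and all other draws. A sign with mean $b$ has
Kullback--Leibler divergence at most $b^2$ from a fair sign. The chain
rule and Jensen's inequality give
\[
\mathrm{KL}(\mathbb F\,\|\,\cK\mathbb F)
\le\sum_{i\ne l}\sum_z\E\bigl[b_i^2\one\{z_i=z_l=z\}\bigr].
\]
Fix $i$, $l$ and $z=(c,a)$, and let $Y$ be the remaining $n-2$ draws. By
Bayes' rule, the summand equals
\[
\sum_{\sigma=\pm1}\E\,
\frac{\E\bigl[(f(z,1)-f(z,-1))f(z,\sigma)\mid Y\bigr]^2}
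{\E\bigl[(f(z,1)+f(z,-1))f(z,\sigma)\mid Y\bigr]} .
\]
We have $f(z,\sigma)\asymp W_z/N$ and $|\alpha'_z|\lesssim\zeta_c\sqrt d$.
So the summand is $O(dJ/N^2)$, where
\[
J:=\E\,\frac{\E[\zeta_cW_z\mid Y]^2}{\E[W_z^2\mid Y]} .
\]

Put $\chi:=\E[\zeta_cW_z\mid Y]/\E[W_z^2\mid Y]$. It lies in $[0,2]$
because $W_z\ge1/2$, and
\[
J=\E[\chi\,\zeta_cW_z]=\E[\chi^2W_z^2].
\]
In the first expression use $W_z\lesssim\sqrt d+\xi_z/\pi$ and
\eqref{eq:hidden}. In the second, keep only the event
$\{\zeta_c=0,\xi_z=1\}$, on which $W_z\ge\beta/\pi$ for regular
configurations. This gives
\[
J\lesssim\kappa\sqrt d\,(\E_*\chi^2)^{1/2}+\negl,
\qquad\E_*\chi^2\lesssim\pi J+\negl .
\]
Hence $J\lesssim\kappa^2d\pi+\negl$, and by \eqref{eq:n},
\[
\mathrm{KL}(\mathbb F\,\|\,\cK\mathbb F)
\lesssim\frac{n^2d^2\kappa^2\pi}{N}+\negl
=\frac{n^2d\sqrt M}{L^3}+\negl\lesssim\frac1d .
\]
Pinsker's inequality for both priors, together with
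\eqref{eq:lindeberg}, yields $\|\mathbb F_0-\mathbb F_1\|_1\to0$.

\section{Proof of the lower bound in total variation}
\label{app:far}

\paragraph{Step 1: Prior $0$ gives null laws.}
For a regular configuration, write
\begin{equation}
P_f=\tfrac12\bigl(1+g\one\{|g|\le\tfrac12\}\bigr)U+\tfrac12P_0+P_1 .
\label{eq:decomp}
\end{equation}
Here $P_0$ draws $z$ with probability $W_z/N$ and outputs
$\Flip(x_z,\sigma)$ with a fair $\sigma$. The signed measure $P_1$ is
the part that comes from $\alpha'$.

All cell averages of $W$ equal one. So under $P_0$, the codeword $c$ and
any $\rho$ coordinates of $a$ are independent and uniform. By
\eqref{eq:flip} and (F1), $P_0$ is $r$-wise uniform. Both $P_1$ and the
truncated $g$ are odd in every block. Among monomials of degree at most
$r$ they therefore affect only transversals, and $P_f$ is $(r-1)$-wise
uniform. For a transversal $A$,
\[
\E_{P_f}x^A=\frac{\gamma}{2N}\sum_z(\alpha_z-\alpha'_z)\,x_z^A+\negl .
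\]
Under prior $0$ the sum vanishes. By (F2), $P_f$ is then negligibly far
from an $r$-wise uniform law.

\paragraph{Step 2: A polynomial with a bounded minorant.}
Work under prior $1$. Put
$Q_c(x):=\sum_a\varepsilon_{(c,a)}t_{(c,a)}(x)$. This is a multilinear
form with independent sign coefficients, evaluated at the vectors
$y^b(x;c)$. Apply Hoeffding's inequality on a $1/(2r)$-net of each of
the $r$ unit spheres. It shows that the form has norm at most
$C_1\sqrt q$, except with probability $e^{-q}$. We may thus assume, for
all $c$ and $x$, that
\[
\psi_c:=R_c+\frac{Q_c}{C_1\sqrt q}\in[0,2R_c].
\]
Define
\[
p:=\sum_c\Bigl(\frac{\zeta_c}{\kappa}\psi_c-R_c\Bigr)
=p_{\mathrm{near}}+p_{\mathrm{far}},
\]
where at each $x$ the sum is split into near and far clusters. The
polynomial $p$ has degree at most $r$. By Lemma~\ref{lem:geometry},
$p_{\mathrm{near}}\ge-C$ everywhere. Consequently, every $r$-wise
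uniform law $P'$ satisfies
\begin{equation}
\E_{P'}\,p_{\mathrm{far}}\le\E_Up+C .
\label{eq:dual}
\end{equation}

Condition on the norm bounds. The clusters remain independent, and each
$Q_c$ remains symmetric. For fixed $x$, the summands of
$p_{\mathrm{far}}(x)$ are therefore independent and centred. Each is
$O(\sqrt M/(L\kappa))=O(d/\sqrt M)=O(1)$, and their total variance is
$O(M/(L\kappa))=O(d)$. Bernstein's inequality and a union bound over the
$2^d$ points give, with probability $1-o(1)$,
\begin{equation}
\|p_{\mathrm{far}}\|_\infty\lesssim d .
\label{eq:sup}
\end{equation}

\paragraph{Step 3: Correlation with the diffuse population.}
Each $R_c$ is even in every block, and so is orthogonal to $g$. Writing
$z=(c,a)$ and $z'=(c',a')$,
\[
\langle g,p\rangle_U=\frac{\gamma}{C_1\sqrt q}\cdot\frac1{\kappa N}
\sum_{z,z'}\zeta_c\zeta_{c'}\,u_z\,\varepsilon_z\varepsilon_{z'}\,t_{z'}(x_z).
\]
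Consider the sum divided by $\kappa N$, under the unconditioned prior.
Its diagonal part is $(\kappa N)^{-1}\sum_z\zeta_cu_z$. Since
$\kappa L\to\infty$, Chebyshev's inequality and
Lemma~\ref{lem:priors}(b) show that this is $\gtrsim B$ with probability
$1-o(1)$. The off-diagonal part is centred. By $u_z^2\lesssim d$ and
Lemma~\ref{lem:geometry}, its variance is $O(d/(\kappa N))=o(1)$. So,
with probability $1-o(1)$,
\begin{equation}
\langle g,p\rangle_U\gtrsim B/\sqrt q\ge d^{1/28}.
\label{eq:signal}
\end{equation}

\paragraph{Step 4: Prior $1$ gives distant laws.}
We integrate $p_{\mathrm{far}}$ against the three terms of
\eqref{eq:decomp}.

Under $U$, outside a negligible event, no cluster is near and $g$ is not
truncated. All the functions involved are bounded by powers of $d$. The
first term therefore contributes
$\frac12\E_Up+\frac12\langle g,p\rangle_U+\negl$.

The law $P_0$ is $r$-wise uniform, so
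$\E_{P_0}p_{\mathrm{far}}=\E_Up-\E_{P_0}p_{\mathrm{near}}$. It is
determined by the $v_z$, which are independent of the $\zeta_c$. We have
$p_{\mathrm{near}}\le2\kappa^{-1}\sum_{c\text{ near}}\zeta_cR_c$, and by
Lemma~\ref{lem:geometry} this bound has mean $O(1)$ over the $\zeta_c$
at every $x$. Markov's inequality gives
$\E_{P_0}p_{\mathrm{near}}\le\log d$ with probability $1-o(1)$.

Finally, $\|P_1\|_1\le N^{-1}\sum_z|\alpha'_z|$, which has mean
$O(\kappa)$. Since $\kappa d=M/L\to0$, \eqref{eq:sup} shows that the
third term contributes $o(1)$ in probability.

Together with \eqref{eq:dual} and \eqref{eq:signal}, these estimates
give
\[
\E_{P_f}\,p_{\mathrm{far}}-\E_{P'}\,p_{\mathrm{far}}\gtrsim d^{1/28}
\]
for all $r$-wise uniform $P'$ simultaneously, with probability $1-o(1)$.
By \eqref{eq:sup}, the distance from $P_f$ to every such $P'$ is
$\gtrsim d^{-27/28}$, which exceeds $1/d$ for large $d$.

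\paragraph{Step 5: Conclusion.}
Suppose that a test succeeds with a sample size satisfying
\eqref{eq:n}. By Step 1, it accepts with probability at least $2/3-o(1)$
under prior $0$. By Step 4, it accepts with probability at most
$1/3+o(1)$ under prior $1$. This contradicts Appendix~\ref{app:indist},
and proves Theorem~\ref{thm:tv} for even $r$.

For odd $r$, take the instances of order $r-1$ on $d-1$ variables. Map
$x$ to $(s,sx)$, where $s$ is an independent fair sign. This map sends
$(r-1)$-wise uniform laws to $r$-wise uniform laws, since all moments of
odd degree vanish. Its left inverse $(s,y)\mapsto sy$ sends $r$-wise
uniform laws to $(r-1)$-wise uniform laws, so the distance of the
alternatives does not decrease. The even case therefore implies the odd
case. \qed

\end{document}
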